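# A Necessary and Sufficient Condition for Weak Convergence of the Hybrid Projection-Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

We study the hybrid projection-proximal point algorithm of Solodov and Svaiter with arbitrary regularization parameters $\mu_i>0$ and arbitrary relative error tolerances $\sigma_i\in[0,1)$. We determine exactly which parameter sequences guarantee weak convergence to a solution for every maximal monotone operator with a zero in a Hilbert space. The criterion consists of the divergence of a series and a variational condition, both involving only the parameters. In finite dimension at least two, the series alone decides. When $\inf\mu_i>0$ and $\{\sigma_i\}$ is nondecreasing, the Hilbert space criterion becomes $\Lambda_n:=\sum_{i<n}\mu_i^{-2}\to\infty$ and $\liminf(1-\sigma_n)\log^2\Lambda_n>0$.

Keywords: Maximal monotone operators, proximal point methods, relative errors, weak convergence

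2020 Mathematics Subject Classification: 47H05, 47J25, 90C25

## 1. Introduction

Let $T$ be a maximal monotone operator on a real Hilbert space $\mathcal H$. We are concerned with the inclusion

$$0\in T(x),\tag{1.1}$$

whose solution set $S$ is always assumed to be nonempty.

The proximal point method replaces (1.1) by the regularized subproblems $0\in T(x)+\mu_i(x-x^i)$, and its classical analysis [11] requires summable errors. Solodov and Svaiter [12] showed that a fixed relative error is acceptable if a projection step is added. Their method follows, with the tolerance allowed to depend on the iteration.

**Algorithm 1.1.** *Start from $x^0\in\mathcal H$. At iteration $i$, given $\mu_i>0$ and $\sigma_i\in[0,1)$, compute $y^i$ and $v^i\in T(y^i)$ with*

$$\|v^i+\mu_i(y^i-x^i)\|\le\sigma_i\max\{\|v^i\|,\mu_i\|y^i-x^i\|\}.\tag{1.2}$$

*If $v^i=0$, then $x^i=y^i\in S$ and the method stops. Otherwise set*

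$$x^{i+1}=x^i-\lambda_iv^i,\qquad \lambda_i=\frac{\langle v^i,x^i-y^i\rangle}{\|v^i\|^2}.\tag{1.3}$$

An infinite sequence generated in this way will be called a *run*.

For constant $\sigma_i$, the main theorem of [12] (Theorem 2.2 there) gives weak convergence when $\{\mu_i\}$ is bounded. Under the weaker condition $\sum\mu_i^{-2}=\infty$, it gives only one weak accumulation point in $S$. For the exact method, Brézis and Lions [5] obtained weak convergence under this weaker condition. Their argument uses the monotonicity of $\|v^i\|$, which relative errors destroy.

Many variants of the hybrid method have since been studied [13, 14, 1, 15, 2]. Complexity bounds for the best and the averaged iterates of the extragradient variant are given in [9]. To our knowledge, the available weak convergence theorems for these methods, for general $T$ in infinite dimension, keep $\mu_i$ bounded and the tolerances away from one. In this paper we remove both restrictions and find a condition on the two sequences which is necessary as well as sufficient. No monotonicity, boundedness or convergence of the parameters is assumed.

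To state the condition, put

$$c_i=\sqrt{1-\sigma_i^2},\qquad \kappa_i=\min\{c_i^2,\;c_i^4\mu_i^{-2}\}.$$

Let $\mathcal A_i$ be the set of pairs $(\lambda,q)$ such that $0<\lambda\le q$ and

$$2\mu_i\lambda\ge\min\{1,\mu_i^2q^2\}+c_i^2\max\{1,\mu_i^2q^2\}.\tag{1.4}$$

If $v^i\ne0$ and $q_i=\|x^i-y^i\|/\|v^i\|$, squaring shows that (1.2) is equivalent to $(\lambda_i,q_i)\in\mathcal A_i$.

A *schedule of length $n\ge1$* consists of arbitrary pairs $(\lambda_i,q_i)\in\mathcal A_i$ for $0\le i<n$, integers $n=n_0\ge n_1\ge\dots\ge n_{r+1}=0$ with $r\ge0$, and numbers $\tau_0,\dots,\tau_r$ with $\tau_0=1$ and $\tau_s\ge2\tau_{s-1}$. With the convention $1/0=\infty$, its *cost* is

$$\sum_{s=1}^r\Bigg(\sum_{n_s\le i<n}\frac{q_i^2}{q_i^2+\tau_s^2}\Bigg)^{-1}+\sum_{s=0}^r\ \sum_{n_{s+1}\le i<n_s}\frac{\lambda_i^2}{q_i^2+\tau_s^2}.\tag{1.5}$$

Let $\Gamma_n$ be the infimum of the costs of all schedules of length $n$. It depends only on $\mu_i$ and $\sigma_i$ for $i<n$. Informally, $1/\tau_s$ is a size of the residual, and (1.5) is the decrease in squared distance to a solution that errors must cause if they are to drive a small residual back up to order one.

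We prove that every run converges weakly to a solution, for every problem (1.1), if and only if

$$\sum_{i=0}^\infty\kappa_i=\infty\tag{1.6}$$

and

$$\liminf_{n\to\infty}\Gamma_n>0\tag{1.7}$$

(Theorems 2.4 and 2.7). In $\mathbb R^d$, $d\ge2$, the exact condition is (1.6) alone. Corollaries 2.8 and 2.9 make the criterion explicit in several cases. For instance, let $\mu_i=1$ and let $\{\sigma_i\}$ be nondecreasing. Then the condition in $\mathbb R^d$ is $\sum(1-\sigma_i)^2=\infty$, whereas in general Hilbert spaces it is $\liminf(1-\sigma_i)\log^2i>0$.

Several ingredients come from earlier work. The separation argument is that of [12], and the rotation used to show necessity of (1.6) is the classical example for the exact method. Comparing two orbits is the idea behind Kobayashi's inequality and almost-orbits; see [10]. Approximate convexity of sets of approximate solutions is familiar from fixed point theory [6]. Prescribing an orbit near the unit sphere and building an operator around it follows the counterexamples to strong convergence in [7, 8, 4]. The main new steps are a covering estimate over all residual sizes (Lemma 2.3) and a construction which turns cheap schedules into a run without a weak limit.

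The following example shows that (1.7) can fail even when almost all subproblems are solved exactly. Let $\mu_i=1$. Let $c_i=2^{-p}$ for $2^p\le i<2^p+p$, $p\ge1$, and let $\sigma_i=0$ otherwise. Then (1.6) holds. Take $n=2^p+p$, $r=1$ and $n_1=\tau_1=2^p$, with the pair $(1,1)$ for $i<2^p$ and the pair $(1,2^p)$ afterwards. This gives $\Gamma_n\le2/p+p4^{-p}+2^{-p}$. These parameters therefore guarantee convergence in every $\mathbb R^d$, but not weak convergence in $\ell^2$.

## 2. Convergence Analysis

We use the following standard facts [3].

- For $t>0$, the resolvent $J_t=(I+tT)^{-1}$ is single-valued and everywhere defined, and $I-J_t$ is nonexpansive.
- The vector $(u-J_tu)/t$ belongs to $T(J_tu)$ and has norm at most $\|w\|$ for every $w\in T(u)$.
- The graph of $T$ is sequentially weak-strong closed.
- Every monotone set has a maximal monotone extension, and adding a bounded skew linear operator preserves maximal monotonicity.
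- If $\|x^i-\bar x\|$ is nonincreasing for all $\bar x\in S$ and every weak accumulation point of $\{x^i\}$ lies in $S$, then $\{x^i\}$ converges weakly.

The letter $C$ denotes absolute constants. We first record some properties of $\mathcal A_i$.

**Lemma 2.1.** *If $(\lambda,q)\in\mathcal A_i$, then $(\lambda,q')\in\mathcal A_i$ for all $q'\in[\lambda,q]$, and*

$$\lambda\ge c_iq,\qquad \frac{c_i^2}{2\mu_i}\le\lambda\le q\le\frac{2}{c_i^2\mu_i},\qquad \frac{\lambda^2}{q^2+1}\ge\frac{\kappa_i}{8}.$$

*Moreover, $(\theta^2/\mu_i,\theta/\mu_i)\in\mathcal A_i$ for $c_i\le\theta\le1$. For $\theta=c_i$, this pair satisfies $\lambda^2/(q^2+1)\le\kappa_i$.*

**Proof.** The right-hand side of (1.4) is nondecreasing in $q$, and is at least each of $2c_i\mu_iq$, $c_i^2$ and $c_i^2\mu_i^2q^2$. The number $\lambda^2/(q^2+1)$ lies between $\min\{\lambda^2/q^2,\lambda^2\}$ and half of that minimum. The remaining claims follow by substitution. □

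Fix a run and put $\ell_i=\|x^{i+1}-x^i\|=\lambda_i\|v^i\|$. Since $x^{i+1}-y^i\perp v^i$, we have $\|x^{i+1}-y^i\|\le\|x^i-y^i\|$ and, for every $u$,

$$\|x^{i+1}-u\|^2=\|x^i-u\|^2-\ell_i^2+2\lambda_i\langle v^i,u-y^i\rangle.\tag{2.1}$$

For $u\in S$ the last term is nonpositive. Hence $\|x^i-u\|$ is nonincreasing and $\sum\ell_i^2<\infty$. Note also that

$$\frac{\lambda_i^2}{q_i^2+\tau^2}=\frac{\ell_i^2}{\|x^i-y^i\|^2+\tau^2\|v^i\|^2}.\tag{2.2}$$

Translating the variable and dilating the graph of $T$ changes neither $\lambda_i$ nor $q_i$. Up to the end of the proof of Theorem 2.4, we may therefore assume that $0\in S$ and $\|x^i\|\le1$. For integers $s\ge0$ define

$$Z_s=\{u\mid \|w\|\le2^{-s}\text{ for some }w\in T(u)\},\qquad F_i(s)=\operatorname{dist}(x^i,Z_s)^2.$$

Each $F_i$ is nondecreasing, with values in $[0,1]$.

**Lemma 2.2.** *For all $i$ and $s$,*

$$F_{i+1}(s)-F_i(s)\le2\ell_iq_i2^{-s}.\tag{2.3}$$

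*If $2^s\le q_i$, then for all integers $0\le a\le s\le b$,*

$$F_{i+1}(s)-F_i(s)\le16\ell_i\Big(\sqrt{F_i(b)-F_i(a)}+2^{(a-s)/2}+q_i2^{-b}\Big).\tag{2.4}$$

**Proof.** We omit the index $i$ and write $x^+=x^{i+1}$ and $P=\|x-y\|$. Thus $\lambda P=\ell q$.

For $u\in Z_s$, let $u^+=J_\lambda u$ and $w^+=(u-u^+)/\lambda$. Then $\|w^+\|\le2^{-s}$, so $u^+\in Z_s$. By monotonicity,

$$\langle v-w^+,x^+-u^+\rangle\ge\langle v-w^+,x^+-y\rangle\ge-2^{-s}P.$$

As $x-u=x^+-u^++\lambda(v-w^+)$, we get $\|x^+-u^+\|^2\le\|x-u\|^2+2\lambda P2^{-s}$. This proves (2.3).

Now let $2^s\le q$ and $\delta>0$. We have $0\in Z_s$, and also $y\in Z_s$ if $P<1$. So we can choose $u\in Z_s$ with

$$\|x-u\|\le\min\{1,P\},\qquad\|x-u\|^2\le F(s)+\delta.$$

Choose $u'\in Z_b$ with $\|x-u'\|\le1$ and $\|x-u'\|^2\le F(b)+\delta$. If $\|v\|\le2^{-b}$, then $y\in Z_b$, and we also require $\|x-u'\|\le P$; in this case $\|u'-y\|\le2P$. Otherwise $\lambda2^{-b}\le\ell$ and $\|u'-y\|\le\|u-u'\|+2P$. In both cases monotonicity gives

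$$\lambda\langle v,u'-y\rangle\le\lambda2^{-b}\|u'-y\|\le\ell\|u-u'\|+2\ell q2^{-b}.$$

By (2.1),

$$F_{i+1}(s)-F_i(s)\le\delta+4\ell\big(\|u-u'\|+q2^{-b}\big).$$

Since $\delta$ is arbitrary, it suffices to show, with $g=2^{s-a}$, that

$$\|u-u'\|^2\le4\big(F(b)-F(a)+\delta\big)+16/g.\tag{2.5}$$

This is trivial for $g=1$, since $\|u-u'\|\le2$. For $g\ge2$, set

$$z=\tfrac12(u+u'),\qquad t=2^{s+1}/g^2,\qquad\tilde z=J_tz,\qquad\tilde w=(z-\tilde z)/t.$$

By monotonicity, both $\langle\tilde w,u-\tilde z\rangle$ and $\langle\tilde w,u'-\tilde z\rangle$ are at most $2^{-s}(1+t\|\tilde w\|)$. Their average is $t\|\tilde w\|^2$. So $\rho=2^s\|\tilde w\|$ satisfies $\rho(\rho-1)\le g^2/2\le g(g-1)$, whence $\rho\le g$.

It follows that $\tilde z\in Z_a$ and $\|z-\tilde z\|\le2/g$. Since $F(a)\le1$ and $\|x-z\|\le1$, we obtain $\|x-z\|^2\ge F(a)-4/g$. The identity $\|u-u'\|^2=2\|x-u\|^2+2\|x-u'\|^2-4\|x-z\|^2$ now gives (2.5). □

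The next lemma produces the first sum in (1.5). Intervals of indices are understood to consist of integers.

**Lemma 2.3.** *Let $L$ be a nonempty finite interval of nonnegative integers, and let $\zeta\in(0,1]$. Suppose that the indices $k_s\in[m,n)$ are nonincreasing in $s\in L$, and that $F_n(s)-F_{k_s}(s)\ge\zeta$ for all $s\in L$. Put*

$$N(a,b)=\sum_{k_a\le i<n}\frac{q_i^2}{q_i^2+4^b}.$$

*Then $L$ can be partitioned into intervals $[a_t,b_t]$ such that*

$$\sum_t\frac1{N(a_t,b_t)}\le C\zeta^{-2}\sum_{i\ge m}\ell_i^2.$$

**Proof.** Let $V(s)$ be the least value of the left-hand side over the partitions of $\{s'\in L\mid s'\le s\}$, with value zero for the empty set. Deleting the largest element does not increase the cost of a partition. Hence the numbers $\pi_s=V(s)-V(s-1)$ define a nonnegative measure $\pi$ on $L$. Appending an interval to a partition shows that $\pi([a,b])\le1/N(a,b)$. We have to estimate $V:=\pi(L)$.

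For $m\le i\le n$ let $L_i=\{s\in L\mid k_s\le i\}$. These are final segments of $L$, increasing with $i$. In what follows $i$ ranges over $[m,n)$. Put

$$G_i=\{s\in L_i\mid2^s\le q_i\},\qquad H_i=L_i\setminus G_i.$$

The bound on $\pi([a,b])$ implies, for every interval $I\subset L$ and every $s\in L$,

$$\pi(I)\,\#\{i\mid I\subset G_i\}\le2,\qquad \pi_s\sum_{i:\,s\in H_i}q_i^24^{-s}\le2.\tag{2.6}$$

Let $\beta_i=\max_{s\in G_i}\pi_s$ (zero if $G_i=\emptyset$) and $h_i=\sum_{s\in H_i}\pi_sq_i2^{-s}$. By (2.6),

$$\sum_i\beta_i^2\le2V,\qquad \sum_ih_i^2\le2\sum_s\sum_{t\ge s}\pi_t2^{s-t}\,\pi_s\sum_{i:\,s\in H_i}q_i^24^{-s}\le8V.\tag{2.7}$$

Define

$$U_i=\sum_{s\in L_i}\pi_s\big(F_{i+1}(s)-F_i(s)\big)_+,\qquad U=\sum_iU_i.$$

By hypothesis, $U\ge\zeta V$. For $\theta\in[0,1]$ put

$$p_i=\pi(G_i),\qquad X_i(\theta)=\pi\{s\in L_i\mid F_i(s)\le\theta\},$$

the second definition being used for $i=n$ as well. Let $Y_i=p_i^{1/2}X_i^{3/2}$ where $X_i\le2p_i$, and $Y_i=0$ elsewhere. We claim that

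$$U_i\le C\ell_i\Big(h_i+\beta_i+\Big(\int_0^1Y_i\,d\theta\Big)^{1/2}\Big),\tag{2.8}$$

$$\sum_i\int_0^1Y_i\,d\theta\le C(U+V).\tag{2.9}$$

Given these, (2.7) and the Cauchy-Schwarz inequality yield $U^2\le C(U+V)\sum_i\ell_i^2$. As $V\le U/\zeta$, the lemma follows.

*Proof of (2.8).* By (2.3), the set $H_i$ contributes at most $2\ell_ih_i$ to $U_i$. To treat $G_i$, we may assume that $p_i>0$. Write $\Pi(s)=\pi\{s'\in L_i\mid s'\le s\}$.

Let $b$ be the least integer with $\Pi(b)>2p_i$. Then $b\in H_i$, and the elements of $H_i$ not exceeding $b$ have measure greater than $p_i$. Hence $p_iq_i2^{-b}\le h_i$. If there is no such integer, we take $b$ large and let $b\to\infty$ at the end, so that $p_iq_i2^{-b}\to0$.

For $s\in G_i$, let $a\le s$ be the least element of $L_i$ with $\Pi(a)\ge\Pi(s)/2$. Then $\Pi(s)/2\le\pi([a,s])\le(s-a+1)\beta_i$, so that

$$2^{(a-s)/2}\le2\cdot2^{-\Pi(s)/(4\beta_i)}.$$

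If $F_i(a)\le\theta<F_i(b)$, then $\Pi(s)/2\le X_i(\theta)\le\Pi(b-1)\le2p_i$. Thus $F_i(b)-F_i(a)\le f(\Pi(s))$, where $f(t)$ is the Lebesgue measure of $\{\theta\in[0,1]\mid t/2\le X_i(\theta)\le2p_i\}$.

Insert these bounds in (2.4), multiply by $\pi_s$ and sum. For nonincreasing $\phi$ we have $\sum_{s\in G_i}\pi_s\phi(\Pi(s))\le\int_0^{p_i}\phi$. Consequently $G_i$ contributes at most $C\ell_i(h_i+\beta_i+\int_0^{p_i}\sqrt f)$. Finally, by the Cauchy-Schwarz inequality and Fubini's theorem,

$$\Big(\int_0^{p_i}\sqrt f\Big)^2\le2\sqrt{p_i}\int_0^\infty\sqrt t\,f(t)\,dt\le4\int_0^1Y_i\,d\theta.$$

*Proof of (2.9).* Put

$$W(\theta)=\sum_i\big(|X_{i+1}(\theta)-X_i(\theta)|+\pi(L_{i+1}\setminus L_i)\big).$$

Since $F_n(s)\ge F_{k_s}(s)$,

$$\int_0^1W\,d\theta\le\sum_s\pi_s\sum_{i\ge k_s}|F_{i+1}(s)-F_i(s)|+2V\le2U+2V.$$

Fix $\theta$ and cut $[m,n)$ into consecutive groups. The group beginning at $j$ ends just before the first $i$ with $|X_i-X_j|+\pi(L_i\setminus L_j)>X_j/8$, or at $n-1$ if there is none. The initial values $X_j$ of all groups but the last sum to at most $8W$, and that of the last is at most $V$. It is therefore enough to show that $\sum Y_i\le16X$ over a group with initial value $X=X_j$.

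This is clear if $X=0$. Otherwise let $i_1,\dots,i_g$ be the indices of the group with $Y_i>0$, arranged so that $p_{i_1}\ge\dots\ge p_{i_g}$. Each of these numbers is at least $7X/16$. Given $t\le g$, let $i$ minimize $q_i$ over $\{i_1,\dots,i_t\}$. The interval $G_i\cap L_j$ is contained in each of $G_{i_1},\dots,G_{i_t}$, and its measure is at least $p_i-X/8\ge p_{i_t}/2$. By (2.6), $tp_{i_t}\le4$. In particular $g\le10/X$, and

$$\sum_{t=1}^gY_{i_t}\le(9X/8)^{3/2}\sum_{t=1}^g\frac2{\sqrt t}\le(9X/8)^{3/2}\,4\sqrt{10/X}\le16X.\qquad\square$$

We can now establish convergence.

**Theorem 2.4.** *Let $\{x^i\}$ be a run of Algorithm 1.1, and assume (1.6).*

(i) *Some weak accumulation point of $\{x^i\}$ lies in $S$. If $\mathcal H$ is finite-dimensional, then $\{x^i\}$ converges to a solution.*

(ii) *If (1.7) also holds, then $\|x^i-J_1x^i\|\to0$ and $\{x^i\}$ converges weakly to a solution.*

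**Proof.** By (2.2) and Lemma 2.1, $\sum\kappa_i(\|x^i-y^i\|^2+\|v^i\|^2)\le8\sum\ell_i^2<\infty$. Hence

$$\liminf_{i\to\infty}\big(\|x^i-y^i\|+\|v^i\|\big)=0.\tag{2.10}$$

Boundedness of the run and closedness of the graph give a weak accumulation point $\bar x\in S$. In finite dimension, the nonincreasing sequence $\|x^i-\bar x\|$ then tends to zero. This proves (i).

For (ii), suppose that $\|x^n-J_1x^n\|\ge3\eta$ for infinitely many $n$, where $\eta=2^{-b_0}$ and $b_0\ge1$ is an integer. We consider only such $n$. Since $\|x^n-J_1x^n\|\le\sqrt{F_n(s)}+2^{-s}$, we have $F_n(s)\ge4\eta^2$ for $s\ge b_0$.

Say that an index $k$ *has level $s$* if $\|x^k-y^k\|\le\eta$ and $\|v^k\|\le2^{-s}$. In that case $y^k\in Z_s$, so $F_{k+1}(s)\le\eta^2$. Fix $m$, and for large $n$ let $R$ be the highest level occurring in $[m,n)$. By (2.10), $R\to\infty$ as $n\to\infty$.

For $s\in L=(b_0,R]$, let $k_s-1$ be the last index in $[m,n)$ which has level $s$. Then $k_s<n$, and Lemma 2.3 applies with $\zeta=\eta^2$. List the resulting intervals $[a_1,b_1],\dots,[a_r,b_r]$ in increasing order. Form a schedule from the pairs $(\lambda_i,q_i)$ of the run, with

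$$n_t=k_{a_t},\qquad\tau_t=2^{b_t}\qquad(1\le t\le r).$$

The first sum in (1.5) is at most $C\eta^{-4}\sum_{i\ge m}\ell_i^2$.

For $0\le t\le r$, an index $i\ge m$ in $[n_{t+1},n_t)$ does not have level $b_t+1$. So either $\|x^i-y^i\|>\eta$ or $\tau_t\|v^i\|>\eta/2$. By (2.2), its term in the second sum is at most $4\ell_i^2/\eta^2$. The indices $i<m$ lie in $[0,n_r)$. Therefore

$$\Gamma_n\le C\eta^{-4}\sum_{i\ge m}\ell_i^2+4^{-R}\sum_{i<m}\lambda_i^2.$$

Letting $n\to\infty$ and then $m\to\infty$ contradicts (1.7).

Thus $x^i-J_1x^i\to0$. Since $x^i-J_1x^i\in T(J_1x^i)$, every weak accumulation point lies in $S$, and weak convergence follows. □

We turn to necessity. The next lemma shows that the algorithm can follow a path which satisfies its equations only approximately.

**Lemma 2.5.** *Let $T_0$ be maximal monotone on a Hilbert space $\mathcal K$, with $0\in T_0(0)$. For $i\ge0$, let $(\lambda_i,q_i)\in\mathcal A_i$, $w^i\in T_0(z^i)$ and $u^i\in\mathcal K$ satisfy $\langle w^i,z^i-u^i\rangle=0$. Put*

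$$e_i=\lambda_i\big(\|w^i\|^2+q_i^{-2}\|z^i-u^i\|^2\big)^{1/2},\qquad d_i=\|u^{i+1}-u^i+\lambda_iw^i\|.$$

*Define the maximal monotone operator $T$ on $\mathcal K\times\mathbb R$ by $T(z,0)=T_0(z)\times\mathbb R$ and $T(z,t)=\emptyset$ for $t\neq0$. Then there is a sequence $\{x^i\}$, either a run for $T$ or eventually constant, such that the $\mathcal K$-component of each $x^i$ lies within $(3\sum_je_j^2)^{1/2}+\sum_jd_j$ of $u^i$.*

**Proof.** Put $e_{-1}=0$, $\hat u^i=(u^i,(-1)^ie_{i-1})$ and $x^0=\hat u^0$. Suppose that $x^i$ is defined. Write $\lambda=\lambda_i$, $q=q_i$, $h=\sqrt{q^2-\lambda^2}$, and

$$\hat z=(z^i,0),\qquad\hat w=\Big(w^i,(-1)^i\frac{e_{i-1}+e_i}{\lambda}\Big)\in T(\hat z),\qquad f=\frac hq(z^i-u^i,0).$$

We have $f\perp\hat w$ and $\|f\|\le he_i/\lambda\le h\|\hat w\|$. Hence

$$Bv=\frac{\langle\hat w,v\rangle f-\langle f,v\rangle\hat w}{\|\hat w\|^2}\qquad(B=0\text{ if }\hat w=0)$$

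defines a skew operator with $\|B\|\le h$ and $B\hat w=f$.

Since $T^{-1}-B$ is maximal monotone, there are unique $y$ and $v\in T(y)$ with $x^i=y+\lambda v-Bv$. Set $x^{i+1}=x^i-\lambda v=y-Bv$. Then

$$\langle v,x^i-y\rangle=\lambda\|v\|^2,\qquad\lambda\|v\|\le\|x^i-y\|\le q\|v\|.$$

If $v\ne0$, this is a step of Algorithm 1.1, by Lemma 2.1. If $v=0$, then $0\in T(x^i)$, and by uniqueness the sequence remains constant from then on.

Let $\tilde u=\hat u^i-\lambda\hat w$, so that $\|\tilde u-\hat u^{i+1}\|=d_i$. The vector

$$g=\hat z-\tilde u-f=\big((1-h/q)(z^i-u^i)+\lambda w^i,\ (-1)^ie_i\big)$$

satisfies $\|g\|^2\le3e_i^2$, because $0\le1-h/q\le\lambda/q$. From $x^{i+1}-\tilde u=y-\hat z-B(v-\hat w)+g$ we get

$$\langle v-\hat w,x^{i+1}-\tilde u\rangle\ge\langle v-\hat w,g\rangle.$$

Since $x^i-\hat u^i=x^{i+1}-\tilde u+\lambda(v-\hat w)$, completing the square gives $\|x^{i+1}-\tilde u\|^2\le\|x^i-\hat u^i\|^2+\|g\|^2$. Thus

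$$\|x^{i+1}-\hat u^{i+1}\|\le\big(\|x^i-\hat u^i\|^2+3e_i^2\big)^{1/2}+d_i,$$

and the assertion follows by induction. □

We also need a monotone set along which a fast motion can slow down abruptly. Fix an even function $\varphi\in C_c^\infty(\mathbb R)$ of unit $L^2$ norm, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$. Let $\mathcal C^-$ consist of the functions in $C_c^\infty(\mathbb R)$ supported in $(-\infty,-1]$, together with the functions $t\varphi(\cdot-\gamma)$ for $t\ge0$ and $\gamma\le0$. Let $\mathcal C^+$ consist of their reflections about the origin.

**Lemma 2.6.** *For $\tau\ge1$, the following set is monotone in $L^2(\mathbb R)\times L^2(\mathbb R)$:*

$$M_\tau=\{(z,z')\mid z\in\mathcal C^-\}\cup\{(z,z'/\tau)\mid z\in\mathcal C^+\}.$$

**Proof.** Differentiation is skew, so we need only compare $z\in\mathcal C^-$ with $\tilde z\in\mathcal C^+$. We have

$$\langle z'-\tilde z'/\tau,z-\tilde z\rangle=-(1-1/\tau)\langle z',\tilde z\rangle.$$

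The last inner product vanishes unless both functions are multiples of translates of $\varphi$. In that case, for some $\delta\ge0$, it is a nonnegative multiple of

$$\int_0^\infty\varphi'(t)\big(\varphi(t-\delta)-\varphi(t+\delta)\big)\,dt\le0.\qquad\square$$

**Theorem 2.7.** *Let $\mu_i>0$ and $\sigma_i\in[0,1)$ be given for all $i$.*

(i) *If (1.6) fails, then in every Hilbert space of dimension at least two, some problem (1.1) has a run with no weak accumulation point in $S$.*

(ii) *If (1.7) fails, then some problem (1.1) in a separable Hilbert space has a run which does not converge weakly.*

**Proof.** (i) Let $T=D$ be the rotation of $\mathbb R^2$ by a right angle, so that $S=\{0\}$. Start from $x^0\ne0$. At step $i$, take $(\lambda,q)=(c_i^2/\mu_i,c_i/\mu_i)$, $h=\sqrt{q^2-\lambda^2}$ and

$$y^i=\big((1+h)I+\lambda D\big)^{-1}x^i.$$

Then $x^i-y^i=hy^i+\lambda Dy^i$, so the step is admissible, and $x^{i+1}=(1+h)y^i\ne0$. Moreover,

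$$1-\frac{\|x^{i+1}\|^2}{\|x^i\|^2}=\frac{\lambda^2}{(1+h)^2+\lambda^2}\le\frac{\lambda^2}{1+q^2}\le\kappa_i.$$

As $\sum\kappa_i<\infty$, the norms $\|x^i\|$ have a positive limit. In a larger space, use the direct sum of $D$ and the identity.

(ii) We construct the data of Lemma 2.5. Let $\mathcal K$ be the Hilbert sum of a plane $\mathcal P$, countably many further planes, and copies $\mathcal L_0,\mathcal L_1,\dots$ of $L^2(\mathbb R)$. On each plane let $D$ be the rotation by a right angle, and on each $\mathcal L_p$ let $D=-d/dt$. Thus $e^{\gamma D}$ is a rotation, or the shift by $\gamma$ to the right.

Put $\delta_p=2^{-p}/100$. Derivatives of test functions are dense in $L^2(\mathbb R)$. So for $p\ge0$ we can fix $\psi_p\in C_c^\infty(\mathbb R)$ and $R_p>1$ with

$$\|\psi_p'\|=1,\qquad\|\psi_p'-\varphi\|\le\delta_p,\qquad\operatorname{supp}\psi_p\subset[1-R_p,R_p-1].$$

The path $\{u^i\}$ is built in stages $p=1,2,\dots$, the first starting at index zero. Stage $p$ starts at the index $m$ where the previous stage ended, with $u^m=\varphi\in\mathcal L_{p-1}$. It passes through a unit vector of $\mathcal P$ and ends at an index $n$ with $u^n=\varphi\in\mathcal L_p$.

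*Choice of a schedule.* Take a schedule of cost less than $\epsilon$, where $\epsilon\le\min\{\kappa_0/8,1/(2m+30)\}$ will be specified later. Its length is the index $n$, and we use its pairs $(\lambda_i,q_i)$ for $m\le i<n$. By Lemma 2.1, $r\ge1$. For $1\le s\le r$ put

$$\omega_{i,s}=\frac{q_i^2}{q_i^2+\tau_s^2},\qquad I_s=[\max\{m,n_s\},n),\qquad N_s=\sum_{i\in I_s}\omega_{i,s}.$$

The corresponding sum in (1.5) exceeds $1/\epsilon$, and at most $m$ of its terms have been omitted. As $\omega_{i,s}\le1$, we get $N_s\ge15$ and $\sum_s1/N_s\le2\epsilon$. In particular $n>m$.

Split $I_s$ into four consecutive intervals $I_s^1,\dots,I_s^4$, on each of which $\sum_i\omega_{i,s}\ge N_s/5$. Choose $s^*$ so that $I_{s^*}^2$ ends last among the intervals $I_s^2$. To *raise a variable by $\Theta$ over $I_s^k$* will mean adding to it the amount $\Theta\omega_{i,s}/\sum_{j\in I_s^k}\omega_{j,s}$ in passing from $i$ to $i+1$, for each $i\in I_s^k$.

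*The path.* The stage uses components numbered $s=-1,0,\dots,r$. In this order, they are $\mathcal L_p$, $\mathcal P$, $r-1$ planes not used before, and $\mathcal L_{p-1}$. Set $\tau_{-1}=1$. At each index the path is the unit vector

$$u=\sum_{s=-1}^rA_s\xi_s,\qquad A_s=\cos\alpha_s\prod_{t>s}\sin\alpha_t,\qquad\xi_s=e^{\gamma_sD}\chi_s.$$

The angles $\alpha_s$, positions $\gamma_s$ and unit profiles $\chi_s$ evolve as follows.

1. All angles start at zero, and $\alpha_{-1}$ stays there. For $s\ge1$, the angle $\alpha_s$ is raised by $\pi/2$ over $I_s^2$. The angle $\alpha_0$ is raised by $\pi/2$ over $I_{s^*}^3$.
2. At step $i$, the position $\gamma_s$ increases by $\lambda_i/\tau_s$ if $q_i\le\tau_s$. In addition, $\gamma_r$ is raised by $R_{p-1}$ over $I_r^1$, and $\gamma_{-1}$ by $R_p$ over $I_{s^*}^4$. All positions start at zero, except $\gamma_{-1}$, whose initial value is chosen so that it ends at zero.
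3. On the planes, $\chi_s$ is fixed. We take $\chi_r=\varphi$ up to the last index of $I_r^1$, and $\chi_r=\psi_{p-1}'$ afterwards. We take $\chi_{-1}=\psi_p'$ before $I_{s^*}^4$, and $\chi_{-1}=\varphi$ from its first index on.

The path has the required endpoints, and it lies in $\mathcal P$ at the first index of $I_{s^*}^3$.

*The operator.* For a given step $i$, interpolate the angles and positions linearly over unit time, keeping the profiles fixed. Dots denote derivatives along this interpolation. Evaluating at its start, define the components of $w^i$ and $z^i$ by

$$\lambda_iw_s=-\big(\dot A_s\xi_s+A_s\dot\gamma_sD\xi_s\big),\qquad\lambda_iz_s=\tau_s\big(\dot A_sD^{-1}\xi_s+A_s\dot\gamma_s\xi_s\big).$$

All other components are zero. When the profile is $\psi'$, we use $D^{-1}\xi_s=-\psi(\cdot-\gamma_s)$. When it is $\varphi$, we have $\dot A_s=0$ by construction, and that term is absent.

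We have $w_s=-Dz_s/\tau_s$ and $\lambda_iw^i=-\dot u$. Hence $w^i$ is orthogonal to both $z^i$ and $u^i$. Rules 2 and 3, together with $A_s\dot\gamma_s\ge0$, give $z_{-1}\in\mathcal C^-$ and $z_r\in\mathcal C^+$.

Consider now all stages together. The components of the pairs $(z^i,w^i)$ in any one plane lie in the graph of a fixed skew operator. Their components in $\mathcal L_p$ lie in $M_\tau$, where $\tau$ is the number $\tau_r$ of stage $p+1$. By Lemma 2.6, these pairs and $(0,0)$ form a monotone set. Let $T_0$ be a maximal monotone extension of it.

*The errors.* Below, $K$ denotes constants depending only on $\varphi,\psi_{p-1},\psi_p,R_{p-1},R_p$, and not on the schedule. Consider a step $i\ge m$ with $n_{j+1}\le i<n_j$. Let $\rho_s$ be the additional increment of $\gamma_s$ in rule 2, and put

$$Q_i=\frac{\lambda_i^2}{q_i^2+\tau_j^2}+\sum_s(\dot\alpha_s^2+\rho_s^2)\Big(1+\frac{\tau_s^2}{q_i^2}\Big).$$

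Every variable raised over $I_s^k$ belongs to a component $t$ with $\tau_t\le\tau_s$. Raising it by $\Theta$ therefore contributes at most $5\Theta^2/N_s$ to $\sum_iQ_i$. Consequently $\sum_{m\le i<n}Q_i\le K\epsilon$.

Along the interpolation, the vector $A=(A_s)$ satisfies

$$\|\dot A\|^2\le\sum_t\dot\alpha_t^2,\qquad\|\ddot A\|\le2\sum_t\dot\alpha_t^2.\tag{2.11}$$

To see this by induction, write $A=(\sin\alpha\,E,\cos\alpha)$, where the unit vector $E$ satisfies $\|\dot E\|^2\le\Sigma$ and $\|\ddot E\|\le2\Sigma$. Then $\|\dot A\|^2\le\Sigma+\dot\alpha^2$, and

$$\ddot A=\big(\sin\alpha\,\ddot E+2\dot\alpha\cos\alpha\,\dot E,\ 0\big)-\dot\alpha^2A$$

has norm at most $2\sqrt{\Sigma^2+\Sigma\dot\alpha^2}+\dot\alpha^2\le2(\Sigma+\dot\alpha^2)$.

Since $A_s$ depends only on the angles $\alpha_t$ with $t\ge s$, (2.11) also gives $\dot A_s^2\le\sum_{t\ge s}\dot\alpha_t^2$. By the geometric growth of the $\tau_s$,

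$$\sum_s\tau_s^2\dot A_s^2\le3\sum_t\tau_t^2\dot\alpha_t^2\le3q_i^2Q_i.$$

If $j\ge1$, then $\alpha_j=0$ throughout the step, so the components $s<j$ vanish. Thus only components with $\tau_s\ge\tau_j$ matter. For these,

$$\frac{\lambda_i^2}{\max\{q_i,\tau_s\}^2}\le2Q_i,\qquad\dot\gamma_s^2\le CQ_i,$$

$$\lambda_i(z_s-A_s\xi_s)=\tau_s\dot A_sD^{-1}\xi_s+A_s\big(\tau_s\rho_s-\lambda_i\mathbf 1_{\{q_i>\tau_s\}}\big)\xi_s.$$

Since $\sum A_s^2=1$, these relations and the formula for $w_s$ yield $e_i^2\le KQ_i$.

The components of $\ddot u$ are $\ddot A_s\xi_s+2\dot A_s\dot\gamma_sD\xi_s+A_s\dot\gamma_s^2D^2\xi_s$. By (2.11), $\|\ddot u\|\le KQ_i$. Taylor's formula gives $d_i\le KQ_i$, apart from the two changes of profile, which add at most $\delta_{p-1}+\delta_p$ in total.

Now choose $\epsilon$ so small that stage $p$ contributes at most $\delta_p$ to $\sum e_i^2$ and at most $\delta_{p-1}+2\delta_p$ to $\sum d_i$. Over all stages,

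$$\Big(3\sum e_i^2\Big)^{1/2}+\sum d_i\le\sqrt{0.03}+0.04<\tfrac14.$$

The $\mathcal P$-component of the sequence given by Lemma 2.5 therefore has norm greater than $3/4$ infinitely often, and less than $1/4$ infinitely often. This sequence is not eventually constant, so it is a run. As $\mathcal P$ is finite-dimensional, it does not converge weakly. □

We finish with two explicit consequences. The first applies to oscillating tolerances. It also identifies the weakest convergence hypothesis which, like those of [12], remains valid when the $\mu_i$ are decreased.

**Corollary 2.8.** *Assume (1.6). Suppose that there is $\delta\in(0,1]$ such that $\sum_{i\in I}\kappa_i\ge\delta$ for every finite interval $I$ containing at least $1/\delta$ indices with $c_i\le\delta$. Then every run converges weakly to a solution. If there is no such $\delta$, then (1.7) fails after some of the $\mu_i$ are decreased.*

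**Proof.** Suppose that a schedule has cost less than $\delta/8$, with $n$ so large that $\sum_{i<n}\kappa_i>\delta$. By Lemma 2.1, $r\ge1$. For $I=[n_1,n)$ and $\omega_i=q_i^2/(q_i^2+1)$, the same lemma and (1.5) give

$$\sum_I\omega_i>8/\delta,\qquad\sum_Ic_i^2\omega_i<\delta/8,\qquad\sum_I\kappa_i<\delta.$$

By the first two inequalities, more than $8/\delta-1/(8\delta)$ indices of $I$ have $c_i\le\delta$. The third then contradicts the hypothesis. So (1.7) holds.

If there is no such $\delta$, then for each integer $p\ge1$ some interval $I=[m,n)$ has $\sum_I\kappa_i<1/p$ and contains $p$ indices with $c_i\le1/p$. Since $\kappa_m<1/p$, we have $m\to\infty$. Pass to a sequence of disjoint intervals and treat them in order.

For $i<m$ use $\lambda_i=q_i=1/\mu_i$, and take $\tau_1\ge2$ so large that these indices cost less than $1/p$. Decrease $\mu_i$ at the $p$ chosen indices until $c_i/\mu_i\ge\tau_1$. On $I$, use the pairs of Lemma 2.1 with $\theta=c_i$. With $r=1$ and $n_1=m$, the total cost is at most $5/p$. □

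If $\sup\sigma_i<1$, the hypothesis on intervals is vacuous for small $\delta$, and the criterion reduces to $\sum\mu_i^{-2}=\infty$. The second consequence gives the exact speed at which monotone tolerances may approach one.

**Corollary 2.9.** *Let $\inf\mu_i>0$, let $\{\sigma_i\}$ be nondecreasing, and put $\Lambda_n=\sum_{i<n}\mu_i^{-2}$. Every run converges weakly to a solution, for every problem (1.1), if and only if*

$$\Lambda_n\to\infty\quad\text{and}\quad\liminf_{n\to\infty}\,(1-\sigma_n)\log^2\Lambda_n>0.$$

**Proof.** When $\Lambda_n\to\infty$, the second condition is equivalent to $\liminf c_n\log\Lambda_n>0$.

Assume both conditions. Put $\underline\mu=\min\{1,\inf\mu_i\}$, $c=c_n$ and $\bar q=2/(c^2\underline\mu)$. Then $\sum_{i<n}\kappa_i\ge\underline\mu^2c^4\Lambda_n\to\infty$, which is (1.6).

In a schedule of length $n$, Lemma 2.1 gives $\lambda_i\ge cq_i$ and $c^2/(2\mu_i)\le q_i\le\bar q$. Let

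$$B_s=2\bar q^2/c+\sum_{n_s\le i<n}q_i^2,\qquad b_s=B_{s+1}-B_s.$$

If $\tau_s\le\bar q$, the terms of (1.5) with index $s$ total at least $c^2b_s/(2\bar q^2)\ge cb_s/B_s$. If $\tau_s>\bar q$, then $s\ge1$, and they total at least

$$\frac{\tau_s^2}{B_s}+\frac{c^2b_s}{2\tau_s^2}\ge c\sqrt{b_s/B_s}.$$

Both bounds are at least $c\log(B_{s+1}/B_s)$. Summing over $s$,

$$\Gamma_n\ge c_n\log\big(1+\underline\mu^2c_n^9\Lambda_n/32\big),$$

and (1.7) follows.

Conversely, if $\{\Lambda_n\}$ is bounded, then (1.6) fails. Suppose that $\Lambda_m\to\infty$ and that $c_m\log\Lambda_m\to0$ along a subsequence. For large $m$ in this subsequence, put $\theta=c_m$, $r=\lceil\log_2\Lambda_m\rceil$ and $\tau_s=2^s$. Use the pairs $(1/\mu_i,1/\mu_i)$ for $i<m$, and $(\theta^2/\mu_i,\theta/\mu_i)$ for $i\ge m$.

For $i\ge m$ we have $q_i\le1$, and $\sum q_i^2=\infty$. Starting from $n_r=m$, we can therefore choose $n_{r-1}<\dots<n_0$ so that

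$$4^s/\theta\le\sum_{n_{s+1}\le i<n_s}q_i^2\le2\cdot4^s/\theta\qquad(0\le s<r).$$

Each term of the first sum in (1.5) is at most $8\theta$. In the second sum, each $s<r$ contributes at most $2\theta$, and $s=r$ contributes at most $1/\Lambda_m$. Hence $\Gamma_{n_0}\le10r\theta+1/\Lambda_m\to0$, and (1.7) fails. □

## 3. Concluding Remarks

Conditions (1.6) and (1.7) characterize the parameter sequences for which the hybrid projection-proximal point algorithm converges weakly on all solvable maximal monotone inclusions. The first makes the residual small along a subsequence. The second prevents the errors from making it large again, and is needed for convergence of the iterates only in infinite dimension.

Under these weaker hypotheses, the residual shown to vanish along the whole sequence is $x^i-J_1x^i$; no such claim is made for $v^i$. Necessity refers to the class of all maximal monotone operators, and the operator in Theorem 2.7(ii) is set-valued. The corresponding questions for subdifferentials and for linear operators are not settled here.
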